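# An Exponential Lower Bound for Deterministic First-Order Bellman Residual Minimization in Markov Games with Linear Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Pérolat et al. (2016) approach zero-sum Markov Games through damped Newton steps on the Optimal Bellman Residual (OBR), and ask how a method that needs no Hessian, such as BFGS, would perform. This paper shows that, with linear features, no deterministic method that sees only values and gradients of the OBR is efficient in the worst case. Let $H=1/(1-\gamma)$ be large. Every such method can be made to spend $2^{\Omega(H)}$ evaluations without improving on the zero function, on a symmetric game with $O(H^2)$ states and very large finite action sets. The features form a lookup table in which mirrored states share a parameter up to sign. The OBR then has no spurious stationary point, and value iteration halves it in $O(H)$ steps. For such tables the exponent is optimal up to logarithmic factors. The cost becomes polynomial if the method may randomize, or if it may untie the shared parameters.

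## 1. Introduction

In a zero-sum Markov Game (MG), two players jointly steer a Markov chain, and one pays the other a discounted sum of rewards. The value of the game is the fixed point of a contraction $\mathcal T^*$ (Shapley, 1953). It can therefore be sought by minimizing the squared norm of $v-\mathcal T^*v$, the Optimal Bellman Residual (OBR). This paper measures the cost of handing that task to a general-purpose optimizer.

The algorithm of Pollatschek & Avi-Itzhak (1969) is Newton's method on the OBR, and it can cycle (Van der Wal, 1978). Filar & Tolwinski (1991) added a line search. Pérolat et al. (2016) noticed a gap in the resulting convergence proof, and carried the line search over to linear function approximation. They end by asking whether better optimizers exist for the residual. They single out BFGS, which avoids the Hessian and often works well on nonsmooth functions (Lewis & Overton, 2013).

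Later work treats particular algorithms. Badger et al. (2025) give a game on which the Filar–Tolwinski line search fails at a point of nondifferentiability, and they repair the algorithm with value iteration steps. For Markov Decision Processes, Lee & Yang (2026) study the stationary points of the residual, and Zhou et al. (2026) give a convergent quasi-Newton method. The closest results about all algorithms come from nonsmooth optimization. Randomized methods find approximate stationary points of Lipschitz functions efficiently (Zhang et al., 2020; Davis et al., 2022), while deterministic ones need a number of evaluations at least linear in the dimension (Jordan et al., 2023; Tian & So, 2024). The hard functions in those papers are not Bellman residuals, and a linear bound leaves room for an efficient method.

Our main contribution is a lower bound, exponential in the horizon $H=1/(1-\gamma)$, for every deterministic method that sees only values and gradients of the OBR (Section 3). It holds for a sign-tied lookup table, whose span is closed under $\mathcal T^*$, and the objective is smooth around every query. A variant covers the state-action OBR and the Projected OBR (POBR) of Pérolat et al. The hard game depends on the method, has at least exponentially many actions, and has rewards that grow with the size of the queries.

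The remaining contributions delimit this bound. An explicit deterministic method matches its exponent on sign-tied tables, up to logarithmic factors (Section 4). On an untied table, a deterministic method needs only polynomially many values of the OBR. Randomization also gives a polynomial bound (Section 5).

## 2. Background

An MG has a finite state space $S$, finite action sets, rewards $r(s,a,b)$, a kernel $p(\cdot|s,a,b)$ and a discount factor $\gamma\in(0,1)$. Writing val for the value of a matrix game,
$$\mathcal T^*v(s)=\operatorname{val}\Big[r(s,a,b)+\gamma\sum_{s'}p(s'|s,a,b)v(s')\Big]_{a,b}.$$
This operator is monotone, and $\mathcal T^*(v+t\mathbf 1)=\mathcal T^*v+\gamma t\mathbf 1$. Norms are unweighted unless a measure is indicated, and $\operatorname{sign}(0)=0$.

Call the game *symmetric* if $S=\{1,\dots,d,\bar1,\dots,\bar d\}$ and $\bar s$ is the state $s$ with the players exchanged:
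$$r(\bar s,b,a)=-r(s,a,b),\qquad p(\bar s'|\bar s,b,a)=p(s'|s,a,b).$$
Reversing the colors in a board game is an example. The natural features form the *sign-tied table*: for $x\in\mathbb R^d$, put $v_x(i)=x_i$ and $v_x(\bar i)=-x_i$. By symmetry $\mathcal T^*v_x=v_{G(x)}$, where $G$ is a $\gamma$-contraction for $\|\cdot\|_\infty$. So there is no approximation error. Under the uniform measure, the OBR and its projected version both equal
$$\mathcal J(x)=\frac1{2d}\|R(x)\|_2^2,\qquad R(x)=x-G(x).$$
The game is *normalized* if $\|G(0)\|_\infty\le1$. In that case $k$ steps of value iteration from $0$ give $\mathcal J\le\gamma^{2k}/2$.

Where $G$ has a Jacobian $M$, the scaled gradient $g=d\,\nabla\mathcal J$ equals $(I-M)^\top R$. The rows of $M$ have $\ell_1$-norm at most $\gamma$, so
$$\|R-g\|_1\le\gamma\|R\|_1.\tag{1}$$
Every Clarke subgradient has the same form, as does the gradient obtained by freezing a pair of minimax strategies. By (1), the solution is the only stationary point of $\mathcal J$.

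A *first-order method* makes successive queries. It receives the value and the gradient of the objective at each one, or a Clarke subgradient where there is no gradient. It knows $d$ and $\gamma$, may compute without limit, and has no other access to the game. Its output counts as a query. BFGS, limited-memory BFGS and bundle methods, with any deterministic line search or restart rule, are deterministic first-order methods. The Newton-type algorithms of Pérolat et al. are not in this class, since they also use matrices built from the kernel.

## 3. First-Order Methods on the OBR with Linear Function Approximation

### 3.1. The Lower Bound

**Theorem 1.** *Let $L\ge2$ be an integer, let $H\ge60000L$, and let $d=152064L^2$. For every deterministic first-order method, there is a normalized symmetric game with $2d$ states on which each of the first $2^L-2$ queries $x$ satisfies*
$$\mathcal J(x)\ge\mathcal J(0)=16/33,$$
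*and $\mathcal J$ is quadratic in a neighborhood of each of them.*

*If the method only queries points of $[-B,B]^d$, with $B\ge4$, the game can be chosen with its solution in that box and with rewards at most $2B+2$ in absolute value.*

*Proof.* See Appendix A. □

Taking $L=\lfloor H/60000\rfloor$ gives $2^{\Omega(H)}$ evaluations with $O(H^2)$ states. The constants are not optimized. The difficulty comes from seeing $G$ only through $\mathcal J$: with access to the map itself, an $\varepsilon$-fixed point of a sup-norm contraction of the unit cube can be found with $\mathrm{poly}(d,\log(1/\varepsilon))$ queries (Chen et al., 2024).

The proof rests on a converse to (1): any vector satisfying (1) can be made the gradient at a query. A gradient therefore has to expose only a $1/H$ share of the residual. We split part of the coordinates into $L$ blocks and expose the target of a block only when all later blocks are nearly correct. Correcting a block changes the targets of all later ones, so the method has to run through a binary counter. The other coordinates form a mask that makes the values of $\mathcal J$ uninformative.

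Several ingredients are borrowed. The argument uses a resisting oracle (Nemirovski & Yudin, 1983) and plants gradients near the queries, as do Jordan et al. (2023) and Tian & So (2024). Binary counters are familiar from lower bounds for strategy iteration (Friedmann, 2009). The mask uses random near-orthogonality, as in Johnson & Lindenstrauss (1984).

### 3.2. The OBR and the POBR of $Q$-functions

For state-action features $\Phi$ and a measure $\rho$, Pérolat et al. minimize
$$\mathcal J_{OBR}(\omega)=\tfrac12\|\Phi\omega-\mathcal T^*\Phi\omega\|_{2,\rho}^2,$$
where $\mathcal T^*Q(s,a,b)=r(s,a,b)+\gamma\sum_{s'}p(s'|s,a,b)\operatorname{val}Q(s',\cdot,\cdot)$. Their second objective, $\mathcal J_{POBR}$, first projects $\mathcal T^*\Phi\omega$ on the span of $\Phi$.

**Corollary 2.** *Take $L,H,d$ as in Theorem 1. For every deterministic first-order method on $\mathbb R^{d+1}$, there are an MG, $d+1$ features whose span is closed under $\mathcal T^*$, and a measure $\rho$ under which they are linearly independent, such that*
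$$\mathcal J_{OBR}(\omega)=\mathcal J_{POBR}(\omega)\ge\tfrac25\,\mathcal J_{OBR}(0)=\tfrac1{10}$$
*at each of the first $2^L-2$ queries. Here the method is not shown $\Phi$, the measure $\rho$ does not have full support, and the oracle chooses the subgradient at points of nondifferentiability.*

*Proof.* See Appendix A.5. □

## 4. A Gradient Method with a Nearly Matching Exponent

A first-order method cannot run value iteration, but it can learn an entire trajectory of it. Fix $\varepsilon\in(0,1)$, and set $m=\lceil H\ln(8H^2/\varepsilon)\rceil$ and $\mu_k=(4dH)^{m-k}$. With the convention $z_0=0$, let
$$\mathcal K=\{(z_1,\dots,z_m)\in(\mathbb R^d)^m:\ \|z_k-z_{k-1}\|_\infty\le\gamma^{k-1}\text{ for all }k\}.$$
Let $\Pi$ be the projection on $\mathcal K$ for the squared norm $\sum_k\mu_k\|z_k\|_2^2$.

> **Algorithm 1.** Start from $z=0$. At each step, query $g=d\,\nabla\mathcal J(z_m)$ and set $z\leftarrow\Pi(z_1,\dots,z_{m-1},z_m-g)$.

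The weights make the early points of the trajectory move slowly, so that $z_k$ can track $G(z_{k-1})$.

**Theorem 3.** *On every normalized symmetric game, Algorithm 1 queries a point with $\mathcal J\le\varepsilon$ within $8H^2\varepsilon^{-1}(4dH)^m$ steps.*

*Proof.* See Appendix B.1. □

Consider normalized symmetric games with the number of states given by Theorem 1 for $L=\lfloor H/60000\rfloor$. By Theorems 1 and 3, the deterministic first-order complexity of reaching $\mathcal J\le1/4$ lies between
$$2^{\Omega(H)}\quad\text{and}\quad2^{O(H\log^2H)}.$$

## 5. Polynomial Bounds without Tying or with Randomization

### 5.1. The Untied Table

Sharing parameters looks harmless, since the solution lies in the smaller space. However, it prevents the method from raising one coordinate without lowering another, and so from using the monotonicity of $\mathcal T^*$.

**Theorem 4.** *For an MG with $N$ states, let $F(v)=\frac12\|v-\mathcal T^*v\|_2^2$ on $\mathbb R^N$. For $\varepsilon\in(0,1/2)$, a deterministic method finds $v$ with $F(v)\le\varepsilon F(0)$ from $O(N^4H^4\log(1/\varepsilon))$ values of $F$, whatever the number of actions.*

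*Proof.* See Appendix B.2. □

On symmetric games, halving the number of parameters thus raises the deterministic complexity from polynomial to exponential.

BFGS itself gains nothing from untying. In the games of Theorem 1, symmetry makes $\nabla F(v_x)$ antisymmetric at every query. When started at $0$ with a scalar initial matrix, BFGS stays in the span of the gradients it has seen. It therefore acts as a method on the tied table, and Theorem 1 applies to it for any deterministic line search.

### 5.2. Randomized Methods

**Proposition 5.** *Let $\varepsilon\in(0,1)$. On every symmetric game, a randomized first-order method finds $x$ with $\mathcal J(x)\le\varepsilon\mathcal J(0)$, with probability at least $2/3$, from $\tilde O(d^{7/2}H^4\varepsilon^{-1/2})$ evaluations.*

*Proof.* This is an application of Davis et al. (2022); see Appendix B.3. □

## 6. Conclusion

With linear features, a deterministic method that sees only values and gradients of the OBR can need exponentially many evaluations in the horizon. This happens without approximation error, sampling error or spurious stationary points. On sign-tied tables the exponent is determined up to logarithmic factors, and either untying or randomizing removes the obstacle.

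Three questions remain. The first is whether a similar bound holds when Hessians are available. The second is whether it holds with bounded rewards when the queries are unrestricted. The third concerns games with few actions. Our games are very large, so the theorem bounds the number of evaluations and says nothing about running time relative to the size of the game.

## A. Proof of the Lower Bound

Add $0$ as a first query, so that there are at most $2^L-1$ queries. A repeated query gets its earlier answer, so we treat the queries as distinct. We define the answers without fixing a game, and then show that one game produces all of them.

### A.1. Which Answers Come from a Game

**Lemma 6.** *Let $x_1,\dots,x_T\in\mathbb R^d$ be distinct. Suppose that $y_k,g_k\in\mathbb R^d$ and $R_k=x_k-y_k\ne0$ satisfy*
$$\|y_k-y_l\|_\infty<\gamma\|x_k-x_l\|_\infty\quad(k\ne l),\qquad\|R_k-g_k\|_1\le\gamma\|R_k\|_1.$$
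*Then there is a symmetric game in which $G$ is affine near each $x_k$, with $G(x_k)=y_k$ and $d\,\nabla\mathcal J(x_k)=g_k$.*

*Proof.* Call an affine function $f(x)=f(0)+\ell\cdot x$ *admissible* if $\|\ell\|_1\le\gamma$. Consider the outcome that pays $f(0)$, moves to $j$ with probability $\ell_j^+/\gamma$ and to $\bar j$ with probability $\ell_j^-/\gamma$, and splits the remaining probability evenly between $1$ and $\bar1$. Its one-step payoff under $v_x$ is $f(x)$.

Given admissible functions $f_{kl}$ for state $i$, let player 1 choose $k$, and let player 2 choose a reply rule $k\mapsto l(k)$. This matrix game has a pure saddle point, and
$$G_i(x)=\max_k\min_lf_{kl}(x).$$
State $\bar i$ is defined by symmetry.

We choose the $f_{kl}$ as in the lattice proof of the Stone–Weierstrass theorem. Let
$$M_k=\operatorname{sign}(R_k)\,(R_k-g_k)^\top/\|R_k\|_1.$$
Its rows have $\ell_1$-norm at most $\gamma$, and $(I-M_k)^\top R_k=g_k$. Let $f_{kk}$ be coordinate $i$ of $y_k+M_k(x-x_k)$.

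For $l\ne k$, pick a coordinate in which $x_k$ and $x_l$ differ most. Let $f_{kl}$ be the affine function of that coordinate with
$$f_{kl}(x_k)=y_{k,i}+\eta,\qquad f_{kl}(x_l)=y_{l,i}-\eta.$$
It is admissible for a small enough $\eta\in(0,1]$.

Near $x_k$, we have $f_{kl}>f_{kk}>f_{lk}$ for all $l\ne k$. Hence $G_i=f_{kk}$ there. □

The rewards of this game are bounded by $1+\max_k(\|x_k\|_\infty+\|y_k\|_\infty)$.

### A.2. The Counter and the Mask

Set
$$q=288L,\qquad n=16q,\qquad D=Ln,\qquad\theta=1-\frac1{4L}.$$
Then $d=33D$ and $3/4\le\theta<\gamma$. Split a vector into a mask part $x^0\in\mathbb R^{32D}$ and a counter part $x^c=(x^1,\dots,x^L)$, with $x^j\in\mathbb R^n$.

Draw a uniform $\sigma\in\{\pm1\}^{32D}$. For each binary word $w$ of length less than $L$, draw a *secret* $h_w\in\{\pm1\}^n$ whose entries equal $-1$ with probability $1/4$. All entries are independent. These draws define a map $y=(y^0,y^c)$, which will give the values of $G$ at the queries.

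**The counter.** For $\xi\in\mathbb R^n$ and $\pi\in\{\pm1\}^n$, let the margin $\operatorname{mar}(\xi,\pi)$ be the $q$-th smallest of the numbers $\pi_i\xi_i$. It is 1-Lipschitz in $\xi$ for $\|\cdot\|_\infty$.

Given $x$, start from the empty word $w_0$ and the amplitude $a_0=1$. For $j=1,\dots,L$, write $h=h_{w_{j-1}}$ and do the following.

- Set $y^j(x)=\theta a_{j-1}h$.
- If $\operatorname{mar}(x^j,h)>0$, set $b_j=1$ and $\pi_j=h$. Otherwise set $b_j=0$ and $\pi_j=\mathbf 1$.
- Set $w_j=w_{j-1}b_j$ and $a_j=\min\{a_{j-1},\operatorname{mar}(x^j,\pi_j)^+\}$.

We call this the *walk* of $x$, and $w_L$ its *address*. Note that $\|y^c\|_\infty\le1$.

**The mask.** Define
$$u=\frac{\|x^c\|_1}{D},\qquad\Lambda=1+\frac u4,\qquad c=\frac{\sigma\cdot x^0}{32D},\qquad E=\frac{\|y^c\|_2^2-2x^c\cdot y^c}{32D}.$$
We have $|E|\le(1+2u)/32\le\Lambda^2/8$, so $W=\sqrt{\Lambda^2-E}$ lies in $[0.9\Lambda,2\Lambda]$. Put
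$$\lambda=c+\sqrt{c^2+W^2},\qquad y^0(x)=\lambda\sigma.$$
Since $\lambda^2-2\lambda c=\Lambda^2-E$, expanding the square gives
$$\|x-y(x)\|_2^2=\|x\|_2^2+32D\Lambda^2.\tag{2}$$
The right-hand side depends on none of the random draws.

**Lemma 7.** *Suppose that every secret has at least $2q$ entries equal to $-1$. Let $x,x'$ satisfy $|\sigma\cdot(x^0-x'^0)|\le3\sqrt L\,\|x^0-x'^0\|_2$, and let $\Delta=\|x-x'\|_\infty$. Then*
$$\|y^c(x)-y^c(x')\|_\infty\le\theta\Delta,\qquad\|y^0(x)-y^0(x')\|_\infty\le\tfrac23\Delta.$$

*Proof.* Primes denote quantities computed from $x'$. First, for any secret $h$ and any $\xi,\xi'$,
$$\operatorname{mar}(\xi,\mathbf 1)+\operatorname{mar}(\xi',h)\le\|\xi-\xi'\|_\infty.\tag{3}$$
Indeed, at most $q-1$ indices fall strictly below each margin. So some $i$ with $h_i=-1$ has both $\xi_i\ge\operatorname{mar}(\xi,\mathbf 1)$ and $-\xi'_i\ge\operatorname{mar}(\xi',h)$.

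Consider block $j$. If $w_{j-1}=w'_{j-1}$, the two walks have used the same patterns, and so $|a_{j-1}-a'_{j-1}|\le\Delta$.

Otherwise, let $k<j$ be the first level at which they differ. Say that $b_k=0$ and $b'_k=1$, and let $h=h_{w_{k-1}}$. Then
$$a_{j-1}+a'_{j-1}\le\operatorname{mar}(x^k,\mathbf 1)^++\operatorname{mar}(x'^k,h)\le\Delta.$$
The last step is (3) if $\operatorname{mar}(x^k,\mathbf 1)\ge0$. If not, it follows from $\operatorname{mar}(x^k,h)\le0$ and the Lipschitz property. In both cases $\|y^j-y'^j\|_\infty\le\theta\Delta$.

For the mask, we have $|\Lambda-\Lambda'|\le\Delta/4$ and $|c-c'|\le3\sqrt L\,\Delta/\sqrt{32D}\le\Delta/8$. Apply the identity
$$2(x\cdot y-x'\cdot y')=(x+x')\cdot(y-y')+(x-x')\cdot(y+y')$$
to the counter parts. Together with $\big|\|y^c\|_2^2-\|y'^c\|_2^2\big|\le2D\Delta$, it gives
$$|E-E'|\le\frac{(4+u+u')\Delta}{32}\le\frac{(\Lambda+\Lambda')\Delta}8.$$
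Therefore
$$|W-W'|=\frac{|W^2-W'^2|}{W+W'}\le\frac{\Delta/4+\Delta/8}{0.9}=\frac{5\Delta}{12}.$$
Finally, $|\lambda-\lambda'|\le2|c-c'|+|W-W'|\le2\Delta/3$. □

### A.3. The Oracle

The oracle keeps a set of *disclosed* words, initially empty. It reads $h_w$ only once $w$ is disclosed, and it never reads $\sigma$. Write $\operatorname{soft}_\beta(\xi)_i=\operatorname{sign}(\xi_i)(|\xi_i|-\beta)^+$.

At a query $x$, it returns the value $(\|x\|_2^2+32D\Lambda^2)/(2d)$ and the gradient $g/d$. The mask part of $g$ is
$$g^0=\operatorname{soft}_\beta(x^0),\qquad\beta=2\Lambda+\frac{6\sqrt L\,\|x^0\|_2}{32D}.$$
If $u\ge2$, the counter part is $g^c=\operatorname{soft}_1(x^c)$. If $u<2$, it is computed in three steps.

1. Compute the walk of $x$, presuming that $b_j=0$ whenever $w_{j-1}$ is undisclosed.
2. If $a_L>1/2$, take the last $j$ with $b_j=0$ and disclose $w_{j-1}$.
3. For each $j$, let $\delta_j=(\theta a_{j-1}-a_j)^+$, and let $I_j$ index the $q$ smallest entries of $x^j$, with ties broken by index. Set
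$$g^j=\begin{cases}x^j-\theta a_{j-1}h_{w_{j-1}}&\text{if }w_{j-1}\text{ is now disclosed},\\-\delta_j\mathbf 1_{I_j}&\text{otherwise}.\end{cases}$$

The next lemma shows that step 2 can always be carried out.

**Lemma 8.** *Step 1 does not produce the address $1\cdots1$ at any of the first $2^L-1$ queries.*

*Proof.* Only words of length less than $L$ are considered. We claim that, at any time, if $w,w1,w11,\dots$ are all disclosed, then so is every word with prefix $w$.

Use downward induction on the length of $w$; length $L-1$ is immediate. A word $v$ can be disclosed only by a query with address $v01\cdots1$. Step 1 reads a bit $1$ only at a disclosed word, so $v0,v01,\dots$ were disclosed before $v$. Taking $v=w1^i$, the induction hypothesis shows that every word with prefix $w1^i0$ is disclosed. This proves the claim.

The address $1\cdots1$ therefore requires all $2^L-1$ words to have been disclosed by earlier queries. Each query discloses at most one word. □

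**Lemma 9.** *With positive probability, the run of the method against this oracle has the following properties.*

*(i) Every secret has at least $2q$ entries equal to $-1$.*

*(ii) Whenever step 1 meets an undisclosed word $w_{j-1}$, its secret $h$ satisfies $\operatorname{mar}(x^j,h)\le0$, and $h_i=1$ for at least $2q/3$ indices $i\in I_j$.*

*(iii) Any two queries satisfy $|\sigma\cdot(x^0-x'^0)|\le3\sqrt L\,\|x^0-x'^0\|_2$.*

*Proof.* All the estimates are Hoeffding's inequality. Property (i) fails for a given secret with probability at most $e^{-q/2}$.

The method is deterministic. Hence the next query, its presumed walk and the next word to be disclosed are functions of the secrets disclosed so far. Conditionally on these, an undisclosed secret $h$ keeps its original law.

The events $h_ix^j_i\le0$ are then independent, and each has probability at least $1/4$. Fewer than $q$ of them occur with probability at most $e^{-9q/8}$. The second part of (ii) fails with probability at most $e^{-2q/144}=e^{-4L}$. A union bound shows that (i) or (ii) fails with probability at most $3L2^Le^{-4L}<1/4$.

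The queries are independent of $\sigma$, so (iii) fails with probability at most $4^Le^{-9L/2}<1/4$. □

### A.4. Proof of Theorem 1

Fix a run with properties (i)–(iii). By (ii), every presumed walk is the true walk. We check that (1) holds at each query $x$, with $R=x-y(x)$.

Define the *gain* of a set of coordinates as $\|R\|_1-\|R-g\|_1$, computed on those coordinates. If $|y_i|\le\beta$ and $g_i=\operatorname{soft}_\beta(x)_i$, then the gain of coordinate $i$ is $|g_i|$, and $|R_i-g_i|\le2\beta$.

**Gain of the counter.** We show that this gain $\Gamma^c$ satisfies
$$\Gamma^c\ge\frac{\Lambda D}{288L}.\tag{4}$$
If $u\ge2$, then $\Gamma^c=\|g^c\|_1\ge(u-1)D\ge2\Lambda D/3$.

Now suppose that $u<2$. Consider block $j$, with secret $h=h_{w_{j-1}}$. If $\delta_j>0$, then $a_j<a_{j-1}$, and hence $a_j=\operatorname{mar}(x^j,\pi_j)^+$.

- *The word is disclosed.* The gain is $\|R^j\|_1$, and at least $q$ coordinates have $|R^j_i|\ge\theta a_{j-1}-\operatorname{mar}(x^j,h)$. So the gain is at least $q\delta_j$ if $b_j=1$, and at least $q\theta a_{j-1}\ge q\delta_j$ if $b_j=0$.
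- *The word is undisclosed.* The gain is zero if $\delta_j=0$. Otherwise $x^j_i\le a_j$ on $I_j$. Each $i\in I_j$ with $h_i=1$ has $R^j_i\le-\delta_j$ and gains $\delta_j$. Each other index of $I_j$ loses at most $\delta_j$. By (ii), the gain is at least $q\delta_j/3$.

In particular, every block has a nonnegative gain. If $a_L\le1/2$, then
$$\sum_j\delta_j\ge1-a_L-(1-\theta)L\ge\tfrac14,$$
so $\Gamma^c\ge q/12$. If $a_L>1/2$, the block chosen in step 2 gains at least $q\theta/2\ge q/12$. Since $q/12=D/(192L)$ and $\Lambda<3/2$, inequality (4) follows.

**Gain of the mask.** Property (iii), applied to $x$ and $0$, gives $0\le\lambda\le2|c|+W\le\beta$. The gain is therefore $\Gamma^0=\|g^0\|_1$.

Insert $\|x^0\|_2\le\beta\sqrt{32D}+\Gamma^0$ into the definition of $\beta$, and use $6\sqrt L/\sqrt{32D}\le1/4$. This gives $32D\beta\le96\Lambda D+8\sqrt L\,\Gamma^0$. Hence
$$\|R^0\|_1\le\Gamma^0+64D\beta\le192\Lambda D+17\sqrt L\,\Gamma^0.$$

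**Conclusion.** We also have $\|R^c\|_1\le(u+1)D\le4\Lambda D$. With (4),
$$\|R\|_1\le196\cdot288\,L\,\Gamma^c+17\sqrt L\,\Gamma^0\le H(\Gamma^c+\Gamma^0).$$
Since $\Gamma^c+\Gamma^0=\|R\|_1-\|R-g\|_1$, this is (1).

By Lemma 7, $y$ is $\theta$-Lipschitz on the queries, and $\theta<\gamma$. By (2), $R\ne0$. Lemma 6 gives a game with the returned gradients and, by (2), the returned values. Being deterministic, the method makes the same queries on this game. Every returned value is at least $32D/(2d)=16/33$, with equality at $0$.

At $x=0$ we have $c=0$, $\Lambda=1$ and $E\ge0$. Thus $\lambda\le1$, and the game is normalized.

Finally, suppose that the queries lie in $[-B,B]^d$ with $B\ge4$. Lemma 7 gives $\|y(x)\|_\infty\le1+2B/3<B$ at each of them. Clip every $G_i$ to $[-B,B]$ by adding the constant outcomes $\pm B$ to its max-min formula. This changes nothing near the queries and puts the fixed point in the box. All rewards are at most $2B+2$ in absolute value. □

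### A.5. Proof of Corollary 2

Take a game given by Lemma 6, and a number $Y>\max_k\|y_k\|_\infty$. Replace the formula for $G_i$ by
$$\min\big\{\max\{Y,0\},\ \max\{\min\{-Y,0\},\ G_i\}\big\},$$
where $Y$, $-Y$ and $0$ are treated as three admissible functions. Expanding by distributivity alone gives a max-min formula, and so a symmetric game.

Add single-action states $o_0,\dots,o_d$ that no transition enters. State $o_0$ pays $1$ and moves to $1$ or $\bar1$ with equal probability. For $i\ge1$, state $o_i$ pays $0$ and moves to $i$. Let $\rho$ give mass $1/2$ to $o_0$ and mass $1/(2d)$ to each other $o_i$.

Take the features $\phi_0=r$ and $\phi_i=\gamma\,(p(i|\cdot)-p(\bar i|\cdot))$, and write $\omega=(t,x)$. Then
$$\|\Phi\omega\|_{2,\rho}^2=\frac{t^2}2+\frac{\gamma^2\|x\|_2^2}{2d}.$$
In the matrix $\Phi\omega(i,\cdot,\cdot)$, every reward is multiplied by $t$. Its value $G^t_i(x)$ is thus $0$ for $t\le0$. For $t>0$, it is $t$ times the clipping of $G_i(x/t)$ to $[-Y,Y]$.

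We have $\mathcal T^*\Phi(t,x)=\Phi(1,G^t(x))$. So the span is closed under $\mathcal T^*$, and the two objectives coincide. They equal
$$\frac{(t-1)^2}4+\frac{\gamma^2\|x\|_2^2}{4d}\quad(t\le0),\qquad\frac{(t-1)^2}4+\frac{\gamma^2t^2}2\mathcal J(x/t)\quad(t>0),$$
where the second formula holds whenever $x/t$ is near some $x_k$.

Answer queries with $t\le0$ from the first formula. At $t=0$, its gradient is a limit of gradients of the objective, hence a Clarke subgradient. A query with $t>0$ can be answered from one query to $\mathcal J$ at $x/t$. The given method thus induces a deterministic first-order method for $\mathcal J$. Start the construction from the game that Theorem 1 provides for this induced method.

Queries with $t\le0$ have value at least $1/4=\mathcal J_{OBR}(0)$. Since $\gamma^2\cdot32/33\ge2/3$, the others have value at least $\frac14\big((t-1)^2+\frac23t^2\big)\ge\frac1{10}$. □

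## B. Proofs of the Upper Bounds

### B.1. Proof of Theorem 3

Write $|z|=\sum_k\mu_k\|z_k\|_1$. We first prove a property in the spirit of Crandall & Tartar (1980):
$$|\Pi\tilde z-y|\le|\tilde z-y|\qquad\text{for all }\tilde z\text{ and all }y\in\mathcal K.\tag{5}$$

Let $z^+=\Pi\tilde z$ and $e=\operatorname{sign}(z^+-y)$. For small $\tau>0$, the point $z^+-\tau e$ is the coordinatewise median of $y$, $z^+-\tau$ and $z^++\tau$. The median is 1-Lipschitz in the sup-norm of its arguments, and it vanishes at index $0$. So this point lies in $\mathcal K$.

Optimality of the projection gives $\sum_k\mu_k(\tilde z_k-z_k^+)\cdot e_k\ge0$. Therefore
$$|z^+-y|=\sum_k\mu_k(z^+_k-y_k)\cdot e_k\le\sum_k\mu_k(\tilde z_k-y_k)\cdot e_k\le|\tilde z-y|,$$
which is (5).

For $z\in\mathcal K$, define targets $y_k=G(z_{k-1})$. Normalization and contraction give $y\in\mathcal K$. We use the potential $\Psi=|z-y|$, which is initially at most $2d(4dH)^{m-1}$.

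Consider one step $z\to\tilde z\to z^+$, and let $R=R(z_m)$. Since $\|y_m-G(z_m)\|_\infty\le\gamma^m$, inequalities (1) and (5) give
$$|z^+-y|\le|\tilde z-y|\le\Psi-\|R\|_1/H+2d\gamma^m.$$
Applying (5) with $z$ in place of $y$ gives $|z^+-z|\le\|g\|_1\le2\|R\|_1$. The new targets $y^+$ therefore satisfy
$$|y^+-y|\le\sum_{k=2}^m\mu_k\,d\,\|z^+_{k-1}-z_{k-1}\|_\infty\le\frac{|z^+-z|}{4H}\le\frac{\|R\|_1}{2H}.$$
So $\Psi$ decreases by at least $\|R\|_1/(2H)-2d\gamma^m$.

We have $\|z_m\|_\infty\le H$, and hence $\|R\|_\infty\le(1+\gamma)H+1=2H$. If $\mathcal J(z_m)>\varepsilon$, then $\|R\|_1\ge\|R\|_2^2/(2H)\ge d\varepsilon/H$. As $\gamma^m\le\varepsilon/(8H^2)$, the potential then decreases by at least $d\varepsilon/(4H^2)$. Starting from $z=0$, this can happen for at most $8H^2\varepsilon^{-1}(4dH)^{m-1}$ consecutive steps. □

### B.2. Proof of Theorem 4

We show how to reduce $F$ by a fixed factor from any $v$ with $R=v-\mathcal T^*v\ne0$. Set $t=\|R\|_2/(16HN^2)$, which can be computed from $F(v)$. For $U\subseteq S$, define
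$$e_U=2\cdot\mathbf 1_U-\mathbf 1,\qquad w_U=\frac{\mathcal T^*v-\mathcal T^*(v-te_U)}t,\qquad\varphi(U)=\frac{F(v)-F(v-te_U)}t.$$
The vector $w_U$ increases with $U$, from $w_\emptyset=-\gamma\mathbf 1$ to $w_S=\gamma\mathbf 1$. The residual at $v-te_U$ is $R-t(e_U-w_U)$, so
$$0\le R\cdot(e_U-w_U)-\varphi(U)\le2Nt.\tag{6}$$

The method keeps a vector $z\in[-1,1]^N$, initially $0$. In each round, it orders the states $s_1,\dots,s_N$ by decreasing $z$. It then evaluates $\varphi$ on the sets $U_k=\{s_1,\dots,s_k\}$, for $0\le k\le N$. If some $\varphi(U_k)\ge\|R\|_2/(4H)$, it moves to $v-te_{U_k}$. This multiplies $F$ by at most $1-1/(32H^2N^2)$.

Otherwise, it forms the corresponding affine piece of the Lovász (1983) extension,
$$A(\xi)=\varphi(\emptyset)+\sum_{k=1}^N\big(\varphi(U_k)-\varphi(U_{k-1})\big)\frac{1+\xi(s_k)}2.$$
The number $A(z)$ is a convex combination of the $\varphi(U_k)$, so $A(z)<\|R\|_1/(4H)$.

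Let $P$ be the matrix whose column $s_k$ is $(w_{U_k}-w_{U_{k-1}})/(2\gamma)$. It is nonnegative, and its rows sum to one. Replacing $\varphi(U)$ by $R\cdot(e_U-w_U)$ in the formula for $A$ gives exactly $R\cdot(I-\gamma P)\xi$. By (6), for every $\xi\in[-1,1]^N$,
$$|A(\xi)-R\cdot(I-\gamma P)\xi|\le4N^2t\le\frac{\|R\|_1}{4H}.$$
This has two consequences. First, $z^*=\operatorname{sign}(R)$ satisfies $A(z^*)\ge3\|R\|_1/(4H)$. Second,
$$\|\nabla A\|_2\le\|\nabla A\|_1\le\max_{[-1,1]^N}|A|\le3\|R\|_1.$$
Hence the unit vector $\nu=\nabla A/\|\nabla A\|_2$ is well defined, and $\nu\cdot(z^*-z)\ge1/(6H)$.

The method replaces $z$ by the projection of $z+\nu/(6H)$ on the cube. This lowers $\|z-z^*\|_2^2$ by at least $1/(36H^2)$. So at most $36NH^2$ rounds fail before a move is made. Each round costs $N+1$ values, and $\lceil32H^2N^2\ln(1/\varepsilon)\rceil$ moves suffice. □

### B.3. Proof of Proposition 5

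We use the following theorem of Davis et al. (2022). Let $f$ be $C$-Lipschitz on Euclidean space, with $f(0)-\inf f\le\Delta$. Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$. Then a randomized first-order method finds, with probability at least $2/3$, a point $x$ with $\operatorname{dist}(0,\partial_\delta f(x))\le\zeta$, from $\tilde O(\Delta C^2\delta^{-1}\zeta^{-3})$ evaluations.

Apply it to $f=\|R\|_2=\sqrt{2d\mathcal J}$, assuming $f(0)>0$. Take
$$C=2\sqrt d,\qquad\Delta=f(0),\qquad\eta=\sqrt\varepsilon\,f(0),\qquad\delta=\frac\eta{8dH},\qquad\zeta=\frac1{5H\sqrt d}.$$
These parameters give the stated number of evaluations.

Suppose that $f(x)>\eta$, and write $R=R(x)$ and $e=\operatorname{sign}(R)$. At any point within distance $\delta$ of $x$, the residual $R'$ satisfies $\|R'-R\|_1\le2d\delta=\eta/(4H)$. In particular, $0<\|R'\|_2\le2\|R\|_2$.

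A subgradient of $f$ at such a point has the form $(I-M)^\top R'/\|R'\|_2$, where the rows of $M$ have $\ell_1$-norm at most $\gamma$. Its inner product with $e$ is
$$\frac{(e-Me)\cdot R'}{\|R'\|_2}\ge\frac{\|R\|_1/H-2\|R'-R\|_1}{\|R'\|_2}\ge\frac1{4H}.$$
Every element of $\partial_\delta f(x)$ therefore has norm at least $1/(4H\sqrt d)>\zeta$. So whenever the method succeeds, its output has $f(x)\le\eta$, that is, $\mathcal J(x)\le\varepsilon\mathcal J(0)$. □
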